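# Teaching Warm-Started Learners Exactly: The Case of Linear Version Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner who is retrained after every example usually starts from her current parameters and moves little. This is a local preference in the sense of Chen, Singla, Mac Aodha, Perona and Yue (2018). We ask how many examples from a pool of size $n$ make such a learner fit the entire pool, when her model is linear with $d$ parameters. An adaptive teacher needs only $O(d^6\log d\,\log n)$ examples for every Fejér monotone learner, including warm-started gradient descent. It needs $O_{d,C}(\log n)$ examples for every learner whose moves are at most $C$ times longer than necessary. Neither bound depends on the margin, the conditioning of the pool, or the initial parameters. For these families of learners, with $C>1$ and fixed $d\ge2$, the worst-case cost is $\Theta(\log n)$ with adaptivity and $\Theta(n)$ without it. Locality can also make teaching harder. A cold-started nearest-point learner needs at most $d$ examples, while her warm-started counterpart can need $\Omega(\log^* n)$ in the plane.

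## 1 Introduction

In machine teaching, a teacher who knows the target chooses examples that lead a learner to it. Chen et al. [5] introduced version space learners with *local preferences*: after each example, the learner picks a consistent hypothesis that is most preferred from her current one. They showed that observing such a learner can reduce the cost of teaching from linear to logarithmic. Their example is a binary search that removes an unwanted rectangle, under a preference specified for that class.

We ask whether logarithmic teaching is a general phenomenon for a familiar learner: a linear model that responds to new data by a short move in parameter space. Each example is then a half-space, and the parameters that fit the whole pool form a polyhedron $P$. *How many of the $n$ half-spaces must the teacher reveal to bring the learner into $P$?*

For an arbitrary consistent learner the answer can be $n$, even in the plane. For a learner who always restarts from the same point, $d$ support constraints suffice. A warm-started learner, however, moves while those constraints are being shown, and then needs different ones. A convergence rate does not settle the question, since the pool may have structure at arbitrarily small scales.

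We prove that logarithmically many examples suffice on every pool. The teacher does not need to know the learner's update rule. It confines her future moves to a ball, and repeatedly halves the number of lowest-dimensional faces of $P$ that meet this ball. We also prove that both the logarithm and the teacher's adaptivity are necessary once the learner has any slack in choosing a nearest point.

## 2 Related Work

**Version space learners with preferences.** The teaching dimension [12] measures the cost of teaching an arbitrary consistent learner. Gao et al. [10] design global preferences that make half-spaces teachable with a constant number of examples, chosen from the whole space. Mansouri et al. [16] design preferences, depending on the current hypothesis and version space, whose cost is at most the VC dimension. In both cases the learner is chosen to suit the teacher, whereas ours is given. The closest work is [5], whose greedy guarantee, also used in [19], requires structural conditions on the preference and the examples. Feedback for learners with restricted moves was studied earlier in [1].

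**Linear and black-box learners.** Liu and Zhu [14] construct teaching sets for learners who solve a regularized problem from scratch. Liu et al. [15] teach gradient learners approximately, at rates that depend on the richness of the pool. Dasgupta et al. [8] teach an unknown consistent learner at a cost within logarithmic factors of the smallest teaching set, which here can be the whole pool. We know of no earlier bound for teaching a warm-started linear learner exactly that is sublinear in $n$ on every pool.

**Incremental learning and projections.** Short corrective moves underlie relaxation methods [18] and passive-aggressive learning [7]. Evron et al. [9] show that weakly regularized continual classification reduces to successive projections, and prove convergence rates that depend on the margin. In nested convex body chasing [2], an adversary reveals the constraints and the algorithm moves the point. Our problem reverses these roles. The elementary contraction in Appendix B.1 resembles [2, Proposition 4]. Pruning with $\varepsilon$-nets is a standard idea in geometric search [6, 13, 17]. Our main technical contribution is a way to separate the learner from a face at a cost independent of the scales involved.

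## 3 The Teaching Model

We use the protocol of [5], with one extension: the learner's state is a parameter vector, and every vector that fits the pool counts as the target.

### 3.1 The Teaching Domain

Let $d,n\ge2$. Example $i\in\{1,\dots,n\}$ is a closed half-space
$$H_i=\{w\in\mathbb R^d:\langle a_i,w\rangle\le b_i\}.$$
For instance, a labeled point $(x,y)$ in linear classification imposes $y\langle w,x\rangle\ge1$. The *target set* $P=\bigcap_iH_i$ is nonempty. It may be unbounded or have empty interior.

The *version space* $Q_t$ is the intersection of the examples known at time $t$. Some of the $n$ examples may be known from the start, which allows a bounded parameter domain. We write $|\cdot|$ for the Euclidean norm, $\pi(w)$ for the point of $P$ nearest to $w$, and $\delta(w)=|w-\pi(w)|$.

### 3.2 Model of the Learner

The learner starts at $w_0\in Q_0$. After each example she moves from her position $w$ to some $w'$ in the new version space $Q$. Under a preference function $\sigma$, she may pick any minimizer of $\sigma(\cdot\,;w)$ on $Q$. We consider two families of learners.

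- A learner is **$C$-local** if every move satisfies $|w'-w|\le C\operatorname{dist}(w,Q)$.
- A learner is **monotone** (Fejér monotone) if every move satisfies $|w'-q|\le|w-q|$ for all $q\in Q$.

Monotone learners are $2$-local. Learners of both kinds stay in place when shown an example that they already satisfy.

**Example 1 (distance preferences).** The *projection learner* has $\sigma(w';w)=|w'-w|$. She is $1$-local and monotone. A learner who minimizes the $L_1$ distance, as in the Lattice class of [5], is $\sqrt d$-local. By John's theorem, the same holds for every norm after a linear change of coordinates. A learner who perceives distance only up to a factor of two has
$$\sigma_{\rm coarse}(w';w)=2^{\lceil\log_2|w'-w|\rceil},\qquad \sigma_{\rm coarse}(w;w)=0,$$
and is $2$-local.

**Example 2 (warm-started training).** Suppose the learner runs gradient descent from $w$ to convergence, with a small enough constant step size, on the squared hinge loss of the known examples. The gradient step is nonexpansive and its fixed set is $Q$, so she is monotone [3]. The same holds if she cycles through the known examples with passive-aggressive projections until convergence.

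### 3.3 Model of the Teacher and the Objective

The teacher knows the pool and $w_0$, and shows one example per step. Teaching ends when $w_t\in P$. An *adaptive* teacher observes every $w_t$, while a *non-adaptive* teacher fixes its sequence in advance. The cost is the number of examples shown, in the worst case over the learner's permitted moves.

## 4 The Role of Adaptivity

### 4.1 State-independent Preferences

For any point $y$, the vector $y-\pi(y)$ is a nonnegative combination of the normals of the constraints tight at $\pi(y)$. By Carathéodory's theorem, at most $d$ of these normals suffice. To **probe** $y$ is to show the corresponding examples. Every $x$ that satisfies them obeys
$$\langle y-\pi(y),\,x-\pi(y)\rangle\le0,\qquad\text{and hence}\qquad \delta(x)\le|x-\pi(y)|\le|x-y|.\tag{4.1}$$

**Proposition 1.** *The cold-started learner, with $\sigma(w';w)=|w'-w_0|$, can be taught non-adaptively with at most $d$ examples.*

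This is the usual support vector argument: once $w_0$ is probed, $\pi(w_0)$ is the point of the version space nearest to $w_0$.

### 4.2 State-dependent Preferences

Our main result holds for every pool and every initial position.

**Theorem 2.**

*(a) An adaptive teacher can teach every monotone learner with $O(d^6\log d\,\log n)$ examples.*

*(b) For every $C\ge1$ there is a constant $c(d,C)$ such that an adaptive teacher can teach every $C$-local learner with at most $c(d,C)\log n$ examples.*

The teacher needs to know only which family the learner belongs to. The next theorem gives lower bounds for a learner who belongs to both.

**Theorem 3.** *Let $n\ge4d$ and $C>1$. Suppose the learner may make any move that is simultaneously monotone, $C$-local, and most preferred under $\sigma_{\rm coarse}$.*

*(a) On some instance, every adaptive teacher needs at least $\lfloor d/2\rfloor\log_2(n/d)$ examples.*

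*(b) On some instance, every non-adaptive teacher needs at least $n-4$ examples.*

**Corollary 4.** *Fix $d\ge2$. Consider monotone learners, or $C$-local learners for a fixed $C>1$, or the single preference $\sigma_{\rm coarse}$. In each case the worst-case teaching cost is $\Theta(\log n)$ with adaptivity and $\Theta(n)$ without it.*

The polynomial dependence on $d$ in Theorem 2(a) does not extend to $2$-local learners.

**Proposition 5.** *If $n\le e^{d/400}$, there is an instance on which every adaptive teacher needs all $n$ examples under $\sigma_{\rm coarse}$.*

The projection learner has no ties, so a teacher can simulate her and achieve Theorem 2(a) without observations. She differs from the learner of Proposition 1 only in measuring distance from her current position. This change already rules out any bound in terms of $d$ alone.

**Theorem 6.** *There are planar instances on which teaching the projection learner requires $\Omega(\log^*n)$ examples, where $\log^*$ is the iterated logarithm.*

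We prove Theorem 2 in the next section and the lower bounds in the Appendix.

## 5 Adaptive Teaching Algorithms

### 5.1 Myopic Teaching

A natural myopic teacher shows the half-space farthest from the learner. This rule can be as slow as possible.

**Proposition 7.** *For every $n$, there is a planar instance on which this teacher shows all $n$ examples to the projection learner.*

With probes, a teacher can at least reduce the distance to $P$ at a steady rate.

**Lemma 8 (halving).** *There is an adaptive procedure* Halve *that uses at most $N$ examples and takes the learner from any $w$ to some $w'$ with $\delta(w')\le\delta(w)/2$. During any number of consecutive calls starting at $w$, she stays within distance $K\delta(w)$ of $w$. For monotone learners, $N=4d^3$ and $K=2$. For $C$-local learners, $N$ and $K\ge2$ depend only on $d$ and $C$.*

### 5.2 Non-Myopic Teaching

Exact teaching calls for a combinatorial measure of progress. For a constant $M\ge1$, define the *cage* $B(w)$ to be the closed ball with center $w$ and radius $M\delta(w)$. We count the faces of $P$ that meet the cage, starting with those of lowest dimension. Faces are nonempty and include $P$ itself. A $j$-face is a face of dimension $j$.

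**Lemma 9 (nets).** *There is $\nu=O(d)$ with the following property. Every finite family of affine subspaces of $\mathbb R^d$ has a subfamily of size at most $\nu$ such that any closed ball missing all members of the subfamily meets at most half of the family.*

**Proof.** The ball with center $c$ and radius $R\ge0$ meets a subspace $\Phi$ exactly when $\operatorname{dist}(c,\Phi)^2-R^2\le0$. This is a quadratic inequality in $d+1$ variables. By Warren's bound (see [11]), $s\ge k$ quadratics in $k$ variables have at most $(16es/k)^k$ sign patterns. The set system that balls induce on subspaces therefore has VC dimension $O(d)$. By the $\varepsilon$-net theorem [4, 13], it has a $1/2$-net of size $O(d)$. ∎

Shrinking the cage is not enough to make it miss a face, because the learner may approach that face through many scales. The key lemma prevents this by first showing a bounded number of examples, called *guards*.

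**Lemma 10 (separation).** *There are constants $M\ge1$ and $T$, depending only on $d$ and $C$, with the following property. Let $0\le j<d$, and suppose $B(w)$ meets no face of dimension less than $j$. Let $\mathcal N$ be a set of at most $\nu$ $j$-faces that meet $B(w)$. With at most $T$ examples, an adaptive teacher can either finish teaching or bring the learner to some $w'$ such that*
$$B(w')\subseteq B(w)\qquad\text{and}\qquad B(w')\cap\operatorname{aff}F=\emptyset\quad\text{for all }F\in\mathcal N.$$
*For monotone learners, $M=32$ and $T=O(d^4\log d)$.*

> **Algorithm 1: Non-myopic teaching by separation from faces**
>
> Stop as soon as the learner's position $w$ lies in $P$. For $j=0,\dots,d-1$, repeat the following while $B(w)$ meets a $j$-face:
>
> 1. Apply Lemma 9 to the affine hulls of the $j$-faces that meet $B(w)$. Let $\mathcal N$ be the selected faces.
> 2. Separate the learner from $\mathcal N$ by Lemma 10.

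**Proof of Theorem 2.** The cages at the ends of successive rounds are nested. So in stage $j$ they meet no face of smaller dimension, and Lemma 10 applies. Each round at least halves the number of $j$-faces that meet the cage.

A $j$-face is determined by its affine hull, which is an intersection of $d-j$ of the bounding hyperplanes. There are therefore at most $n^d$ of them, and each stage has at most $1+d\log_2n$ rounds.

Suppose all stages end with $w\notin P$. Then $\pi(w)$ lies in $B(w)$ and on the boundary of $P$, hence in a face of dimension less than $d$. But the cage meets no such face. Thus teaching finishes within $Td(1+d\log_2n)$ examples, which gives both parts. ∎

## 6 Conclusions

Warm-started linear learners can be taught exactly with logarithmically many examples from any pool. In fixed dimension this is optimal for the families we considered, and non-adaptive teaching can require almost the whole pool.

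Some gaps remain. For monotone learners, our bounds on the power of $d$ are $1$ and $6$. For the exact projection learner in fixed dimension, the cost lies between $\log^*n$ and $\log n$. The constant $c(d,C)$ comes from a compactness argument and is not explicit. Finally, our bounds count examples only: Algorithm 1 enumerates faces, and we do not claim a running time polynomial in $d$.

## A Structure of the Appendices

Appendices B and C prove Lemmas 8 and 10. Appendix D proves Theorem 3 and Proposition 5. Appendix E treats the projection learner, proving Theorem 6 and Proposition 7.

## B Proof of Lemma 8

Since $P\subseteq Q$, a $C$-local move from $x$ has length at most $C\delta(x)$. By induction, a position $x$ reached from $w$ in at most $s$ steps satisfies
$$\delta(x)\le(1+C)^s\delta(w),\qquad |x-w|\le\big((1+C)^s-1\big)\delta(w).\tag{B.1}$$
For a monotone learner, every later position satisfies $|x-\pi(w)|\le\delta(w)$, so
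$$\delta(x)\le\delta(w),\qquad|x-w|\le2\delta(w).\tag{B.2}$$

### B.1 Monotone Learners

Put $p=\pi(w)$ and $\delta=\delta(w)$. Probe the $2d$ points $p+(\delta/\sqrt d)e$, where $e$ ranges over the signed coordinate vectors. Let $x$ be the resulting position, and let $r=|x-p|\le\delta$. Some $e$ has $\langle e,x-p\rangle\ge r/\sqrt d$. By (4.1),
$$\delta(x)^2\le r^2-\frac{2r\delta}{d}+\frac{\delta^2}{d}\le\Big(1-\frac1d\Big)\delta^2.$$
The last inequality holds at $r=0$ and $r=\delta$, and in between by convexity.

Halve repeats this step $2d$ times. It uses at most $4d^3$ examples and multiplies $\delta^2$ by at most $(1-1/d)^{2d}<1/4$. By (B.2) we may take $K=2$.

### B.2 Local Learners

Here Halve repeatedly probes the learner's current position, until $\delta$ is at most half its initial value. We bound the number of probes by a blow-up argument with dimension reduction, a device familiar from geometric measure theory.

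Put $\lambda=(1+C)^d$. A *chain* is a finite or infinite sequence of pairs $(w_j,p_j)_{j\ge0}$ in a Euclidean space such that, with $\delta_j=|w_j-p_j|$:

1. $\langle w_i-p_i,\,p_j-p_i\rangle\le0$ for all $i,j$;
2. $\langle w_i-p_i,\,w_j-p_i\rangle\le0$ for all $i<j$;
3. $|w_{j+1}-w_j|\le\lambda\delta_j$ for all $j$.

The positions between probes, paired with their projections onto $P$, form a chain by (4.1) and (B.1).

The three conditions are closed and are invariant under translation and scaling. Conditions 1 and 3 give $\delta_{j+1}\le|w_{j+1}-p_j|\le(1+\lambda)\delta_j$. Thus, if a chain is *normalized* by $p_0=0$ and $\delta_0=1$, its $j$th pair is bounded in terms of $j$ and $\lambda$.

Suppose the number of probes were unbounded over all instances in $\mathbb R^d$. A diagonal argument would then give an infinite normalized chain with all $\delta_j\ge1/2$. It therefore suffices to prove the following.

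**Claim.** *In finite dimension, no infinite chain has $\inf_j\delta_j>0$.*

We use induction on the dimension, with $\lambda$ fixed. Dimension zero is trivial. Suppose such a chain exists, and put $u_j=(w_j-p_j)/\delta_j$.

Condition 2 gives $|w_j-w_i|\ge\delta_i$ for $i<j$, so $|w_j|\to\infty$. For $i<j$, conditions 1 and 2 also give
$$\delta_j\le\langle u_j,w_j-p_i\rangle\le\langle u_j-u_i,\,w_j-p_i\rangle\le|u_j-u_i|\,|w_j-p_i|.$$
For every $\varepsilon>0$, finitely many of the $u_i$ approximate all the others within $\varepsilon$. Hence $\delta_j/|w_j|\to0$. It follows that $|p_j|\to\infty$ and $\delta_j/|p_j|\to0$.

Every tail of $(\delta_j)$ has a positive infimum. So infinitely many $i$ satisfy $\delta_j\ge\delta_i/2$ for all $j\ge i$. Choose a subsequence of these indices along which $p_i/|p_i|$ converges to a unit vector $v$, and the normalized tails
$$\Big(\frac{w_{i+j}-p_i}{\delta_i},\ \frac{p_{i+j}-p_i}{\delta_i}\Big)_{j\ge0}$$
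converge term by term. The limit is an infinite chain with distances $\delta'_j\ge1/2$ and unit vectors $u'_j=\lim_iu_{i+j}$.

Divide $\langle u_j,p_i-p_j\rangle\le0$ by $|p_i|$ and let $i\to\infty$. This gives $\langle u_j,v\rangle\le0$ for every $j$, and hence $\langle u'_j,v\rangle\le0$.

Next, divide $\langle u_{i+j},p_0-p_{i+j}\rangle\le0$ by $|p_i|$. For fixed $j$ we have $|p_{i+j}-p_i|=O(\delta_i)=o(|p_i|)$, so the limit gives $\langle u'_j,v\rangle\ge0$.

Thus every $u'_j$ is orthogonal to $v$. Projecting the limit chain onto $v^\perp$ preserves the distances $\delta_j'$ and the inner products in conditions 1 and 2, and it does not lengthen any step. This contradicts the induction hypothesis and proves the claim.

So Halve uses at most $N=N(d,C)$ examples. Summing (B.1) over consecutive calls shows that we may take $K=2(1+C)^N$. ∎

## C Proof of Lemma 10

We may assume that the learner never enters $P$ during the procedure. Write $\delta=\delta(w)$.

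### C.1 Parameters and Procedure

We use numbers $\gamma$ and $A$ and, in any given nonzero subspace of $\mathbb R^d$, a finite set $E$ of unit vectors.

- For monotone learners, $\gamma=1/16$ and $A=4\sqrt d$. The set $E$ consists of an orthonormal basis and its negatives.
- For $C$-local learners, put $\xi=1/(24K^2)$, $\gamma=\xi^2$ and $A=1/\xi$. Choose $E$ so that every unit vector $u$ of the subspace has $\langle e,u\rangle\ge1-\xi$ for some $e\in E$.

Let $\Lambda$ be a common upper bound on $|E|$, with $\Lambda=2d$ in the monotone case. Set
$$m=\lfloor\Lambda/\gamma\rfloor,\qquad g=\nu(m+1)\Lambda d,\qquad \tau=\lceil\log_2(2KA^2)\rceil,\qquad s^*=(m+1)\tau.$$
Let $D=2$ in the monotone case and $D=(K+1)(1+C)^g$ in the local case. Finally, let $M=8KD$.

The teacher first shows at most $g$ guards, defined in C.2. Let $x_0$ be the learner's resulting position. It then calls Halve $s^*+\lceil\log_2M\rceil$ times. Let $x_s$ be her position after $s$ calls, and let $w'$ be her final position. The cost is at most
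$$T=g+N\big(s^*+\lceil\log_2M\rceil\big),$$
which is $O(d^4\log d)$ in the monotone case. By (B.1), (B.2) and Lemma 8,
$$\delta(x_0)\le D\delta\qquad\text{and}\qquad|x_s-w|\le D\delta\quad\text{for all }s.\tag{C.1}$$

Call a position $x$ *clear* of $F$ if $\operatorname{dist}(x,\operatorname{aff}F)\ge2K\delta(x)$.

**Claim.** *For every $F\in\mathcal N$, some $x_s$ with $s\le s^*$ is clear of $F$.*

The claim implies the lemma. Indeed, $M\delta(w')\le\delta(x_s)$ for every $s\le s^*$. If $x_s$ is clear of $F$, then Lemma 8 gives
$$\operatorname{dist}(w',\operatorname{aff}F)\ge K\delta(x_s)>M\delta(w').$$
Moreover, $|w'-w|+M\delta(w')\le2D\delta\le M\delta$, so $B(w')\subseteq B(w)$.

Fix $F\in\mathcal N$. If $\operatorname{dist}(w,\operatorname{aff}F)>M\delta/2=4KD\delta$, then $x_0$ is clear of $F$ by (C.1), and $F$ needs no guards. From now on we assume that this distance is at most $M\delta/2$.

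### C.2 The Guards

**The transverse slice.** Let $o$ be the point of $\operatorname{aff}F$ nearest to $w$, and write $\operatorname{aff}F=o+L$. The convex set $B(w)\cap\operatorname{aff}F$ meets $F$. It misses the relative boundary of $F$, which consists of faces of smaller dimension. It is therefore contained in $F$. In particular, $o+y\in P$ for all $y\in L$ with $|y|\le2D\delta$.

Define the polyhedron $S=\{\zeta\in L^\perp:o+\zeta\in P\}$. It contains $0$, and each of its defining inequalities comes from an example.

Write any position $x=x_s$ as $o+y+z$ with $y\in L$ and $z\in L^\perp$. Then $|z|=\operatorname{dist}(x,\operatorname{aff}F)$. By (C.1) we have $|y|\le D\delta$, so $o\pm2y\in P$. Convexity gives
$$x\in H_i\ \Longrightarrow\ o+\tfrac23z=\tfrac23x+\tfrac13(o-2y)\in H_i,\tag{C.2}$$
$$\zeta\in S\ \Longrightarrow\ o+y+\tfrac12\zeta=\tfrac12(o+2y)+\tfrac12(o+\zeta)\in P.\tag{C.3}$$
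Taking $\zeta=0$ shows that $\delta(x)\le|z|$.

**Critical scales.** Take the set $E$ for the subspace $L^\perp$. For $e\in E$ and $\rho>0$, let $v_e(\rho)$ be the projection of $e$ onto $S/\rho$. Since $0\in S$, we have $|v_e(\rho)|\le1$. Put
$$G(\rho)=\sum_{e\in E}|e-v_e(\rho)|^2=\sum_{e\in E}\frac{\operatorname{dist}(\rho e,S)^2}{\rho^2}.$$
This is a continuous function with values in $[0,\Lambda]$. If $\rho\le\rho'$, then $S/\rho'\subseteq S/\rho$, and the Pythagorean inequality for projections gives
$$\sum_{e\in E}|v_e(\rho')-v_e(\rho)|^2\le G(\rho')-G(\rho).\tag{C.4}$$

Choose $\rho_0>0$ so that $S$ agrees with its tangent cone at $0$ on the ball of radius $\rho_0$. For $\rho\le\rho_0$, the vector $v_e(\rho)$ is the projection of $e$ onto this cone. It is therefore independent of $\rho$ and orthogonal to $e-v_e(\rho)$.

Given $\rho_l$, let $\rho_{l+1}$ be the least $\rho>\rho_l$ with $G(\rho)=G(\rho_l)+\gamma$, if one exists. This produces at most $m$ scales after $\rho_0$.

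**Choice of guards.** For every scale $\rho_l$ and every $e\in E$, probe the point $\rho_le$ with respect to $S$. That is, show the at most $d$ examples whose inequalities in $L^\perp$ certify its projection $\rho_lv_e(\rho_l)$. Over all $F\in\mathcal N$, this takes at most $g$ examples.

By (C.2), the vector $\frac23z$ satisfies these inequalities. Applying (4.1) in $L^\perp$, with $v=v_e(\rho_l)$, gives
$$\langle e-v,z\rangle\le\tfrac32\rho_l\langle e-v,v\rangle\le\begin{cases}0,&l=0,\\ \rho_l/2,&l\ge1.\end{cases}\tag{C.5}$$
For $l\ge1$ we used $\langle e-v,v\rangle\le|v|-|v|^2\le1/4$.

### C.3 Regular Distances

Call $r>0$ *regular* if it lies in none of the intervals $[\rho_l/A,\,A\rho_l]$ with $l\ge1$. Suppose that $x=x_s=o+y+z$ and that $r=|z|$ is regular.

Let $l\ge1$ be the largest index with $\rho_l<r/A$, or let $l=0$ if there is none. Then $\rho_{l+1}$, if it exists, exceeds $Ar$. Put $v_e=v_e(Ar)$ and $\varepsilon_e=|v_e-v_e(\rho_l)|$. By (C.4) and (C.5),
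$$\sum_e\varepsilon_e^2\le\gamma,\qquad\langle v_e,z\rangle\ge\langle e,z\rangle-\Big(\varepsilon_e+\frac1{2A}\Big)r.\tag{C.6}$$
This includes the case $Ar<\rho_0$, where every $\varepsilon_e$ is zero. Since $Ar\,v_e\in S$ and $0\in S$, (C.3) shows that
$$o+y+\sum_e\mu_ev_e\in P\qquad\text{whenever }\mu_e\ge0\text{ and }\sum_e\mu_e\le Ar/2.\tag{C.7}$$

**Local learners.** Choose $e$ with $\langle e,z\rangle\ge(1-\xi)r$. By (C.6), $\langle v_e,z\rangle\ge(1-3\xi)r$. By (C.7), $o+y+rv_e\in P$. Therefore
$$\delta(x)^2\le|z-rv_e|^2\le6\xi r^2=\frac{r^2}{4K^2}.$$
So a position at a regular distance is clear of $F$.

**Monotone learners.** Put $c_e=\max\{\langle e,z\rangle,0\}$. Then $z=\sum_ec_ee$, $\sum_ec_e^2=r^2$ and $\sum_ec_e\le\sqrt d\,r$. Let $\zeta=2\sum_ec_ev_e$, so that $|\zeta|\le Ar/2$. By (C.7), the point $p=o+y+\zeta$ lies in $P$. By (C.6) and Cauchy–Schwarz,
$$\langle\zeta,z\rangle\ge2\big(1-\tfrac14-\tfrac18\big)r^2\ge r^2.$$
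Hence $|x-p|^2=|z-\zeta|^2\le|\zeta|^2-r^2$.

The learner never moves farther from $p$, and $p$ is at distance $|\zeta|$ from $\operatorname{aff}F$. So every later position $x'$ satisfies
$$\operatorname{dist}(x',\operatorname{aff}F)\ge|\zeta|-\sqrt{|\zeta|^2-r^2}\ge\frac{r^2}{2|\zeta|}\ge\frac rA.\tag{C.8}$$

### C.4 Proof of the Claim

Let $r_s=\operatorname{dist}(x_s,\operatorname{aff}F)$, and recall that $r_s\ge\delta(x_s)>0$. Suppose that none of $x_0,\dots,x_{s^*}$ is clear of $F$. For $s\le m\tau$ we then have
$$r_{s+\tau}<2K\delta(x_{s+\tau})\le2K\,2^{-\tau}\delta(x_s)\le r_s/A^2.\tag{C.9}$$
No such $r_s$ is regular. In the local case, regularity would make $x_s$ clear. In the monotone case, (C.8) would contradict (C.9).

Thus the $m+1$ numbers $r_0,r_\tau,\dots,r_{m\tau}$ lie in a union of at most $m$ intervals, each with endpoint ratio $A^2$. By (C.9), no two of them lie in the same interval. This contradiction proves the claim and the lemma. ∎

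## D Proofs of Theorem 3 and Proposition 5

**A planar construction.** The initial version space is $[-2,2]^2$, which accounts for four examples. Write $u(\alpha)=(\cos\alpha,\sin\alpha)$. Take a complete $\beta$-ary tree of depth $k\ge1$, with $\beta\ge2$. Choose positive numbers
$$t_0,\ \ell_0,\ t_1,\ \ell_1,\ \dots,\ \ell_{k-1},\ t_k$$
in this order, each sufficiently small given $\beta$, $C$ and the earlier ones. We take all of them below $1/2$, require $\ell_{j+1}\le\ell_j/(4\beta)$, and let each $t_j$ be $3/2$ times a power of two. Set $\ell_k=0$.

The root has angle $0$. If a node $v$ at depth $j$ has angle $\alpha_v$, its children have angles $\alpha_v+i\ell_j/\beta$ for $i=1,\dots,\beta$. Its *position* is $w_v=(1+t_j)u(\alpha_v)$. Each leaf $f$ contributes the example $\langle u(\alpha_f),w\rangle\le1$. The target set contains the unit disc. The learner starts at the position of the root.

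*The position $w_v$ violates exactly the examples of the leaves below $v$.* It violates the example of $f$ if and only if $(1+t_j)\cos(\alpha_f-\alpha_v)>1$. Leaves below $v$ have $|\alpha_f-\alpha_v|\le2\ell_j$. All other leaves have $\ell_{j-1}/(2\beta)\le|\alpha_f-\alpha_v|\le1$. Choosing $t_j$ small, and then $\ell_j$ small, gives the assertion.

Suppose the learner is at $w_v$, at depth $j<k$, and is shown the example $H$ of a leaf $f$ below $v$. Let $v'$ be any child of $v$ whose subtree omits $f$.

*The move to $w_{v'}$ is permitted.* Since $w_v$ was consistent, no leaf below $v$ was shown earlier. Hence $w_{v'}$ lies in the new version space $Q$, and
$$\operatorname{dist}(w_v,H)\le\operatorname{dist}(w_v,Q)\le|w_v-w_{v'}|.$$
Let $\ell_j,t_{j+1}\to0$ with $t_j$ fixed. Then $u(\alpha_f)$ and $w_{v'}$ tend to $u(\alpha_v)$, so both outer terms tend to $t_j$. The move is therefore eventually $C$-local. Since $t_j$ is not a power of two, it is also eventually most preferred under $\sigma_{\rm coarse}$. Finally, uniformly over $q\in[-2,2]^2\cap H$,
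$$|w_v-q|^2-|w_{v'}-q|^2=t_j^2+2t_j\big(1-\langle u(\alpha_f),q\rangle\big)+o(1)\ge t_j^2-o(1).$$
So the move is eventually monotone.

**Proof of Theorem 3(a).** Take $\beta=2$. The learner descends one level per violated example, and she is still outside $P$ at a leaf. Teaching therefore takes at least $k+1$ examples.

Now take the product of $m=\lfloor d/2\rfloor$ copies on disjoint pairs of coordinates, with $k=\lfloor\log_2(n/m-4)\rfloor$. Pad the pool to size $n$ with duplicates. The version space is a product, so a permitted move in one factor is permitted in $\mathbb R^d$. Since $n\ge4d$, we have $n/m-4\ge n/d$. The cost is at least $m(k+1)\ge m\log_2(n/d)$. ∎

**Proof of Theorem 3(b).** Use one copy with $k=1$ and $\beta=n-4$, and leave any other coordinates unconstrained. A sequence of fewer than $n-4$ examples omits some leaf. At the first violated example the learner moves to the position of that leaf, and she never moves again. ∎

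**Proof of Proposition 5.** Choose $u_1,\dots,u_n$ independently and uniformly from $\{\pm1/\sqrt d\}^d$. By Hoeffding's inequality, a given pair has $|\langle u_i,u_j\rangle|>0.1$ with probability at most $2e^{-d/200}$. By a union bound, some choice has no such pair.

Let $H_i=\{w:\langle u_i,w\rangle\le0.12\}$, and start the learner at $1.2u_1$. The point $1.2u_i$ violates only $H_i$, and its distance from $H_i$ is $1.08>1$. Any two of these points are within distance $1.2\sqrt{2.2}<2$. So when the learner is at $1.2u_i$ and is shown $H_i$, every point $1.2u_j$ with $H_j$ not yet shown is most preferred under $\sigma_{\rm coarse}$. She can remain outside $P$ until all examples have been shown. ∎

## E Proofs of Theorem 6 and Proposition 7

We take $Q_0=\mathbb R^2$ and use pools whose inward normals have pairwise positive inner products. This property survives small perturbations and implies $P\ne\emptyset$. In such a pool, projecting onto one half-plane preserves every constraint that was already satisfied. The projection learner therefore simply projects onto the latest example.

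**Proof of Theorem 6.** A sequence of examples *wins* if it ends in $P$, and *loses* otherwise. We construct pools of size $n_k$ in which every sequence of length $k$ loses. All shorter sequences then lose too. For $k=0$, take two copies of a half-plane that excludes $w_0$.

Assume the pool for $k-1$ is given, and call its examples *original*. From now on, all sequences have length $k$. A winning sequence in this pool repeats no example, since a repetition causes no move and could be deleted.

*Splitting an example.* Suppose a winning sequence ends with its only occurrence of $H$, and its last step is a nonzero move. Choose orthonormal coordinates in which its endpoint is the origin and $H=\{x_2\ge0\}$. Replace $H$ by the two examples
$$H^\pm=\{x_2\ge\pm x_1\tan\theta\}.$$
Every new sequence has a *parent*, obtained by replacing $H^\pm$ with $H$. As $\theta\to0$, its trajectory converges to that of its parent. There are finitely many sequences, so the following hold for small $\theta>0$.

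1. Every child of a losing sequence loses, and nonzero moves remain nonzero.
2. Consider any winning sequence that uses $H$ only in its last step, with a nonzero move. At most one of its two children wins. If it ends at the origin, neither wins.

Property 1 follows from continuity. For property 2, note that the two children end on $\partial H^+$ and $\partial H^-$. A point of $\partial H^+$ lies in $H^-$ only if $x_1\ge0$, and a point of $\partial H^-$ lies in $H^+$ only if $x_1\le0$. If the parent ends away from the origin, the two endpoints have nonzero first coordinates of the same sign, so at most one child wins. If it ends at the origin, its previous position is $(0,-t)$ with $t>0$. The projection of this point onto $H^\pm$ has first coordinate $\mp t\sin\theta\cos\theta$, so both children lose.

*Removing all winning sequences.* We process the original examples one at a time. By property 1, a winning sequence at any later stage descends from a winning sequence of the original pool. It therefore uses at most one descendant of each original example, and all its moves are nonzero.

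To process an original example $H_0$, repeatedly pick a winning sequence that ends in a descendant of $H_0$ (initially $H_0$ itself), and split that descendant at the sequence's endpoint. Winning sequences that end in other descendants of $H_0$ do not contain the split example, so each has only one child. By properties 1 and 2, the number of winning sequences ending in a descendant of $H_0$ strictly decreases. Once it reaches zero, it stays zero during all later splits, by property 1. After all original examples are processed, no sequence of length $k$ wins.

*Size of the pool.* Suppose the pool has size $q\ge2$ when we begin processing $H_0$. At most $q^{k-1}$ sequences end in $H_0$, so the size afterwards is at most $q+q^{k-1}\le q^{k+1}$. Hence
$$n_k\le n_{k-1}^{(k+1)^{n_{k-1}}}.$$
Also $k\le n_{k-1}$, because showing the entire pool wins. So $n_k$ is at most a tower of twos of height $O(k)$. Padding with duplicates gives the theorem for every $n$. ∎

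**Proof of Proposition 7.** We construct by induction a pool on which the myopic run takes $n$ steps and has a unique farthest half-plane at each step. For $n=1$, take one violated half-plane.

Given such a pool, choose coordinates so that the last step projects $(0,-t)$ onto $H=\{x_2\ge0\}$. Add the example
$$H'=\{x_2\ge x_1\tan\theta+\eta\},$$
where $\theta>0$ is small and $\eta>0$ satisfies $(t+\eta)\cos\theta<t$.

Before the last step, $H$ was strictly closer than the chosen example, and by continuity so is $H'$. At the last step, $H'$ is at distance $(t+\eta)\cos\theta<t$. The first $n$ steps are therefore unchanged. They end at the origin, which violates only $H'$, so the new run takes $n+1$ steps. ∎
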